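\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Property}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Pc}{\mathrm{P}_{\mathrm c}}
\newcommand{\GAR}{G_{\mathrm{AR}}}
\newcommand{\GDK}{G_{\mathrm{DK}}}
\newcommand{\step}[2]{\stackrel{\mathrm{(#1)}}{#2}}

\begin{document}

\title{A Short Derivation of the Correct Decoding Exponent for Memoryless Channels with Input Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability of correct decoding for memoryless channels with an input cost constraint. For finite alphabets, Oohama showed that its optimal exponent equals each of three single-letter expressions, among them those of Arimoto and of Dueck and K\"orner. We give a short self-contained proof of this theorem for all rates and all feasible cost levels. The main step proves directly that Arimoto's exponent is attained: the binomial series bounds Arimoto's function by a weighted sum of the correct decoding probabilities of random codes of all sizes. This step replaces both the Dueck--K\"orner code construction and the hard half of the equivalence between the formulas. It uses no types, no law of large numbers and no channel coding theorem. It also shows that Arimoto's exponent is optimal on arbitrary alphabets, provided that the channel has a transition density and the cost level exceeds the infimum of the cost function.
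\end{abstract}

\section{Introduction}

When a discrete memoryless channel (DMC) is used above its capacity, the probability of correct decoding vanishes exponentially in the block length. Let $G^*$ be the smallest possible exponent. Arimoto \cite{Ar} found a lower bound $\GAR$ on $G^*$, and Dueck and K\"orner \cite{DK} found an exact formula $\GDK$. Oohama \cite{Oh} treated DMCs with input cost and introduced a third expression $G$, of max-min form. His main theorem is that $G^*=G=\GAR=\GDK$.

The proofs of this theorem that we know of, with or without cost, have three parts.
\begin{itemize}
\item[1.] A converse bound on $G^*$. Short proofs of this part are known.
\item[2.] A code construction giving $G^*\le\GDK$. In \cite{DK} and \cite{Oh} one takes a reliable constant composition code for an auxiliary channel, changes the measure, enlarges the message set, and approximates the best input distribution by types. Alternatively, one analyzes a random code by the method of types \cite{MW}, \cite{TS}.
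\item[3.] The identity $\GDK=\GAR$, whose hard half is $\GDK\le\GAR$. One applies a minimax or Lagrange duality argument to $\GDK$ and then solves the inner minimization over joint distributions. For the case without cost see Mosonyi and Ogawa \cite{MO} and the concise account of Joudeh and Tan \cite[Sec.~II-A]{JT}.
\end{itemize}

In this paper we replace part 2 and the hard half of part 3 by one short argument, which gives $G^*\le\GAR$ directly. By time sharing, $G^*$ is convex in the rate and the cost level. A supporting plane of $G^*$ is an upper bound on the correct decoding probability of every code, whatever its length, size and cost. Summing this bound over random codes of all sizes gives an upper bound on Arimoto's function, and that is the required inequality. We never have to find an auxiliary channel or an optimal input distribution. The theorem then follows from the cycle
\begin{equation}
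G^*\ \ge\ \GDK\ \ge\ G\ \ge\ \GAR\ \ge\ G^*, \label{cycle}
\end{equation}
in which each of the first three inequalities takes a few lines.

The new step does not depend on the alphabets being finite. For general memoryless channels (GMCs), the tightness of the bound $G^*\ge G$ was left open in \cite{Oh}, and the Gaussian case was settled in \cite{OhG}. We prove tightness for every channel with a transition density, at every cost level above the infimum of the cost function.

Several ingredients come from earlier work. The convexity of $G^*$ is in \cite{Oh} and \cite{Oh2}. The first three inequalities in (\ref{cycle}) are proved by standard means: conditioning on correct decoding, as in the change of measure converses of \cite{TW} and \cite{HWS}, Jensen's inequality, and Sibson's output distribution \cite{Sibson}. The weights in the proof of Lemma~\ref{lm:key} form the Sibuya distribution \cite{Sibuya}. Passing from maxima to power means with an arbitrarily small loss in the exponent is an idea from Banach lattice theory, where an upper $p$-estimate implies $r$-convexity for $r<p$ \cite[Th.~1.f.7]{LT}. The closest argument in information theory that we know of is due to Li, Qiu and Zhang \cite[Th.~9]{LQZ}, in work on quantum soft covering. They find the growth rate of a $K$-functional by combining its concavity with a bound on a multiplicative interpolation norm by an integral over all scales. Our proof has the same outline. What we add is an elementary inequality that ties Arimoto's function to maximum likelihood decoding, so that the outline applies to optimal channel codes with a cost constraint. No result of these papers is assumed below.

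\section{Exponent Functions for Correct Decoding}

\subsection{Channels and Codes with Input Cost}

Until Section~\ref{sec:general}, the input alphabet $\mathcal X$ and the output alphabet $\mathcal Y$ are finite. Let $W(y|x)$ be a channel and $c:\mathcal X\to[0,\infty)$ a cost function. Write
\[
W^n(y^n|x^n):=\prod_{t=1}^nW(y_t|x_t),\qquad
c(x^n):=\sum_{t=1}^nc(x_t),\qquad
\Gamma_0:=\min_xc(x).
\]
Logarithms are natural, $[t]^+:=\max\{t,0\}$, and $\bar\rho:=1-\rho$.

A code of length $n$ and size $M$ consists of an encoder $\varphi:\{1,\dots,M\}\to\mathcal X^n$ and a decoder $\psi:\mathcal Y^n\to\{1,\dots,M\}$. For a uniform message, its probability of correct decoding $\Pc$ satisfies
\begin{equation}
M\Pc=\sum_{y^n}W^n\bigl(y^n\big|\varphi(\psi(y^n))\bigr)
\le\sum_{y^n}\max_{m}W^n(y^n|\varphi(m)), \label{Pc}
\end{equation}
with equality for a maximum likelihood decoder. Codewords may be repeated.\footnote{Encoders are described as one-to-one in \cite{Oh}, but repetitions are needed for the theorem to make sense at all rates, and the code construction there permits them. The two conventions give the same $G^{(n)}$ below whenever at least $\lceil\e^{nR}\rceil$ words meet the cost constraint. Indeed, one can keep the best $\lceil\e^{nR}\rceil$ messages and then replace repeated words by unused ones, which does not decrease the right side of (\ref{Pc}).}

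\subsection{Problem Set-up and Known Formulas}

For real $R$ and $\Gamma\ge\Gamma_0$, let $G^{(n)}(R,\Gamma|W)$ be the infimum of $-\frac1n\log\Pc$ over codes of length $n$ with $M\ge\e^{nR}$ and $c(\varphi(m))\le n\Gamma$ for all $m$. The optimal exponent function is
\[
G^*(R,\Gamma|W):=\lim_{n\to\infty}G^{(n)}(R,\Gamma|W).
\]
We omit $W$ from the notation when only one channel is involved. The following facts come from time sharing and are proved in the Appendix.

\begin{pr}\label{pr:basic}
\mbox{}
\begin{itemize}
\item[a)] The limit exists, and $G^*(R,\Gamma)=\inf_nG^{(n)}(R,\Gamma)$.
\item[b)] $0\le G^*(R,\Gamma)\le[R]^+$.
\item[c)] $G^*$ is convex on $\mathbb R\times(\Gamma_0,\infty)$.
\end{itemize}
\end{pr}

We now recall the three single-letter expressions of \cite{Oh}. The letters $p$, $Q$ and $q$ denote distributions on $\mathcal X$, $\mathcal Y$ and $\mathcal X\times\mathcal Y$, respectively. For $\mu\ge0$ and $\rho\in[0,1)$, Arimoto's function and exponent are given by
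\begin{align*}
J^{(\mu,\rho)}(p)&:=\log\sum_y\Bigl[\sum_xp(x)\bigl\{W(y|x)\e^{-\mu\rho c(x)}\bigr\}^{1/\bar\rho}\Bigr]^{\bar\rho},\\
J^{(\mu,1)}(p)&:=\log\sum_y\max_{x:\,p(x)>0}W(y|x)\e^{-\mu c(x)},\\
\GAR(R,\Gamma)&:=\sup_{\mu\ge0,\ \rho\in[0,1]}\Bigl\{\rho(R-\mu\Gamma)-\max_pJ^{(\mu,\rho)}(p)\Bigr\}.
\end{align*}
The Dueck--K\"orner exponent is
\[
\GDK(R,\Gamma):=\min_{q:\ \E_qc(X)\le\Gamma}\bigl\{D(q)+[R-I(q)]^+\bigr\},
\]
where
\[
D(q):=\E_q\log\frac{q_{Y|X}(Y|X)}{W(Y|X)},\qquad
I(q):=\E_q\log\frac{q_{Y|X}(Y|X)}{q_Y(Y)}.
\]
Oohama's exponent is given by
\begin{align*}
\Omega^{(\mu,\lambda)}(p,Q)&:=\log\sum_{x,y}p(x)\frac{W^{1+\lambda}(y|x)\e^{-\mu\lambda c(x)}}{Q^\lambda(y)},\\
G(R,\Gamma)&:=\sup_{\mu,\lambda\ge0}\frac{\lambda(R-\mu\Gamma)-\max_p\min_Q\Omega^{(\mu,\lambda)}(p,Q)}{1+\lambda}.
\end{align*}
In $\Omega^{(\mu,\lambda)}$ we read $Q^0$ as $1$, $0/0$ as $0$, and a positive number divided by $0$ as $+\infty$.

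\section{Main Results}

Our aim is a short proof of the following theorem.

\begin{Th}[Oohama \cite{Oh}]\label{th:main}
For every DMC, every $R\ge0$ and every $\Gamma\ge\Gamma_0$,
\[
G^*(R,\Gamma)=G(R,\Gamma)=\GAR(R,\Gamma)=\GDK(R,\Gamma).
\]
\end{Th}

We divide the cycle (\ref{cycle}) into three propositions. The new argument is in the proof of the first.

\begin{pro}\label{pro:direct}
For $R\ge0$ and $\Gamma>\Gamma_0$, $\ \GAR(R,\Gamma)\ge G^*(R,\Gamma)$.
\end{pro}

\begin{pro}\label{pro:converse}
For $R\ge0$ and $\Gamma\ge\Gamma_0$, $\ G^*(R,\Gamma)\ge\GDK(R,\Gamma)$.
\end{pro}

\begin{pro}\label{pro:compare}
For $R\ge0$ and $\Gamma\ge\Gamma_0$, $\ \GDK(R,\Gamma)\ge G(R,\Gamma)\ge\GAR(R,\Gamma)$.
\end{pro}

Section~\ref{sec:coding} proves Propositions~\ref{pro:direct} and \ref{pro:converse}. Section~\ref{sec:equiv} proves Proposition~\ref{pro:compare} and deduces Theorem~\ref{th:main}, including the endpoint $\Gamma=\Gamma_0$. The result for GMCs is Theorem~\ref{th:general} in Section~\ref{sec:general}.

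\section{Proofs of the Coding Bounds}\label{sec:coding}

Arimoto's function is built from power means of likelihoods, whereas (\ref{Pc}) is built from their maxima. The following lemma connects the two.

\begin{lm}\label{lm:key}
Let $Z_1,Z_2,\dots$ be i.i.d.\ nonnegative random variables, and let $0<\beta<1$. Then
\[
\bigl(\E Z_1^{1/\beta}\bigr)^\beta\le\sum_{M=1}^\infty M^{-1-\beta}\,\E\max_{m\le M}Z_m .
\]
\end{lm}

\begin{IEEEproof}
For $z\in[0,1]$, the binomial series reads
\[
1-(1-z)^\beta=\sum_{M\ge1}w_Mz^M,\qquad
w_M=\frac\beta M\prod_{j=1}^{M-1}\Bigl(1-\frac\beta j\Bigr).
\]
Here $0<w_M\le M^{-1-\beta}$, because $1-\beta/j\le\e^{-\beta/j}$ and $\sum_{j<M}1/j\ge\log M$. Subtracting the value at $z=1-u$ from the value at $z=1$ gives
\[
u^\beta=\sum_{M\ge1}w_M\bigl[1-(1-u)^M\bigr],\qquad 0\le u\le1.
\]
For $u=\Pr\{Z_1>t\}$ the bracket is $\Pr\{\max_{m\le M}Z_m>t\}$. Minkowski's integral inequality, applied to $Z_1=\int_0^\infty\mathbf 1\{Z_1>t\}\,\mathrm dt$, therefore yields
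\[
\bigl(\E Z_1^{1/\beta}\bigr)^\beta\le\int_0^\infty\Pr\{Z_1>t\}^\beta\,\mathrm dt=\sum_{M\ge1}w_M\,\E\max_{m\le M}Z_m .
\]
The bound on $w_M$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:direct}]
The choice $\rho=0$ shows that $\GAR\ge0$, so we may assume $G^*(R,\Gamma)>0$. By Property~\ref{pr:basic} c), $G^*$ has a supporting plane at $(R,\Gamma)$. That is, there are real numbers $a,b,d$ with
\begin{equation}
G^*(r,\gamma)\ge ar-b\gamma-d\qquad(r\in\mathbb R,\ \gamma>\Gamma_0), \label{plane}
\end{equation}
and with equality at $(R,\Gamma)$. Compare (\ref{plane}) with Property~\ref{pr:basic} b). Letting $r\to\infty$ gives $a\le1$, and letting $\gamma\to\infty$ gives $b\ge0$. Taking $(r,\gamma)=(0,\Gamma)$ gives $aR\ge G^*(R,\Gamma)$, so $a>0$.

We first read (\ref{plane}) as a bound on codes. Let $\mathcal C\subseteq\mathcal X^n$ be a nonempty finite set of words of cost at most $k$, where $k>n\Gamma_0$. Use $\mathcal C$ as a code with maximum likelihood decoding. Property~\ref{pr:basic} a) and (\ref{plane}), at $r=\frac1n\log|\mathcal C|$ and $\gamma=k/n$, give
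\begin{equation}
\sum_{y^n}\max_{x^n\in\mathcal C}W^n(y^n|x^n)=|\mathcal C|\,\Pc\le|\mathcal C|^{1-a}\e^{bk+nd}. \label{hard}
\end{equation}
Now fix $s>b$ and take any $M$ words $x^n(1),\dots,x^n(M)$. Group them according to the integer $k\ge1$ for which $k-1\le c(x^n(m))<k$. A nonempty group has $k>n\Gamma_0$ and at most $M$ elements. Bounding the maximum over all words by the sum of the maxima over the groups, and applying (\ref{hard}) to each group, we get
\begin{equation}
\sum_{y^n}\max_{m\le M}W^n(y^n|x^n(m))\,\e^{-sc(x^n(m))}\le A\,M^{1-a}\e^{nd}, \label{soft}
\end{equation}
where $A:=\sum_{k\ge1}\e^{bk-s(k-1)}$ is finite and independent of $n$ and $M$.

We next sum (\ref{soft}) over random codes of all sizes. Fix $\rho\in(0,a)$ and any input distribution $p$, and put $\mu:=s/\rho$. Draw $X^n(1),X^n(2),\dots$ independently from the product distribution $p^n$, and set
\[
Z_m(y^n):=W^n(y^n|X^n(m))\,\e^{-sc(X^n(m))}.
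\]
Then
\begin{align*}
\exp\bigl[nJ^{(\mu,\rho)}(p)\bigr]
&\step{a}{=}\sum_{y^n}\Bigl(\E\bigl[Z_1(y^n)^{1/\bar\rho}\bigr]\Bigr)^{\bar\rho}\\
&\step{b}{\le}\sum_{M\ge1}M^{-1-\bar\rho}\;\E\sum_{y^n}\max_{m\le M}Z_m(y^n)\\
&\step{c}{\le}A\,\e^{nd}\sum_{M\ge1}M^{-1-(a-\rho)}.
\end{align*}
In (a) the right side factors over the $n$ letters. Step (b) is Lemma~\ref{lm:key}, and step (c) is (\ref{soft}). The last series converges and does not depend on $n$. Taking $n$th roots and letting $n\to\infty$, we obtain $J^{(\mu,\rho)}(p)\le d$ for every $p$. Hence
\[
\GAR(R,\Gamma)\ge\rho R-s\Gamma-d .
\]
As $\rho\uparrow a$ and $s\downarrow b$, the right side tends to $aR-b\Gamma-d=G^*(R,\Gamma)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:converse}]
Take a code allowed in the definition of $G^{(n)}(R,\Gamma)$, with $\Pc>0$. Let $(X^n,Y^n)$ be the channel input and output conditioned on correct decoding:
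\[
\Pr\{Y^n=y^n\}=\frac{W^n\bigl(y^n\big|\varphi(\psi(y^n))\bigr)}{M\Pc},\qquad X^n=\varphi(\psi(Y^n)).
\]
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $Y^n$, and let $q$ be the distribution of $(X_T,Y_T)$. Then $\E_qc(X)\le\Gamma$, and
\[
H(Y^n)=\log(M\Pc)-n\E_q\log W(Y|X)=\log(M\Pc)+nD(q)+nH(Y_T|X_T).
\]
Equivalently,
\[
-\log\Pc=nD(q)+\Delta,\qquad\Delta:=\log M+nH(Y_T|X_T)-H(Y^n).
\]
Since entropy is subadditive and conditioning does not increase it,
\begin{align*}
H(Y^n)&\le H(X^n)+H(Y^n|X^n)\le\log M+nH(Y_T|X_T),\\
H(Y^n)&\le nH(Y_T).
\end{align*}
The first line gives $\Delta\ge0$, and the second gives $\Delta\ge n(R-I(q))$. Thus $-\frac1n\log\Pc\ge D(q)+[R-I(q)]^+\ge\GDK(R,\Gamma)$.
\end{IEEEproof}

\section{Equivalence of the Exponent Functions}\label{sec:equiv}

Only the easy direction of each comparison between the three formulas is needed.

\begin{IEEEproof}[Proof of Proposition~\ref{pro:compare}]
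Let $q$ attain $\GDK(R,\Gamma)$, so that $D(q)<\infty$. For all $\mu,\lambda\ge0$ and all $Q$,
\begin{align*}
\Omega^{(\mu,\lambda)}(q_X,Q)
&\step{a}{\ge}\E_q\log\frac{W^{1+\lambda}(Y|X)\e^{-\mu\lambda c(X)}}{q_{Y|X}(Y|X)\,Q^\lambda(Y)}\\
&=\lambda\Bigl[I(q)+\E_q\log\frac{q_Y(Y)}{Q(Y)}-\mu\E_qc(X)\Bigr]-(1+\lambda)D(q)\\
&\step{b}{\ge}\lambda[I(q)-\mu\Gamma]-(1+\lambda)D(q).
\end{align*}
For (a), restrict the sum defining $\Omega^{(\mu,\lambda)}$ to the support of $q$ and apply Jensen's inequality. Step (b) uses the nonnegativity of divergence and the cost constraint. Choosing $p=q_X$ in the definition of $G$, we conclude that
\[
G(R,\Gamma)\le D(q)+\sup_{\lambda\ge0}\frac{\lambda}{1+\lambda}[R-I(q)]=\GDK(R,\Gamma).
\]

For the second inequality, let $\rho\in[0,1)$ and $\lambda:=\rho/\bar\rho$, so that $1+\lambda=1/\bar\rho$. Given $\mu$ and $p$, put
\[
F(y):=\Bigl[\sum_xp(x)W^{1+\lambda}(y|x)\e^{-\mu\lambda c(x)}\Bigr]^{\bar\rho}.
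\]
Then
\begin{equation}
J^{(\mu,\rho)}(p)=\log\sum_yF(y),\qquad
\Omega^{(\mu,\lambda)}(p,Q)=\log\sum_y\frac{F^{1+\lambda}(y)}{Q^\lambda(y)}. \label{F}
\end{equation}
Taking $Q$ proportional to $F$ gives $\Omega^{(\mu,\lambda)}(p,Q)=(1+\lambda)J^{(\mu,\rho)}(p)$. Therefore
\begin{equation}
G(R,\Gamma)\ge\rho(R-\mu\Gamma)-\max_pJ^{(\mu,\rho)}(p)\qquad(\mu\ge0,\ 0\le\rho<1). \label{GJ}
\end{equation}
A power mean is at most the maximum, so $J^{(\mu/\rho,\rho)}(p)\le J^{(\mu,1)}(p)$ for $0<\rho<1$. Replacing $\mu$ by $\mu/\rho$ in (\ref{GJ}) and letting $\rho\uparrow1$ thus extends (\ref{GJ}) to $\rho=1$. This proves $G\ge\GAR$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
For $\Gamma>\Gamma_0$, the three propositions form the cycle (\ref{cycle}). For $\Gamma=\Gamma_0$, only $G^*\le\GAR$ is missing. Let $W_0$ be the restriction of $W$ to the input letters of cost $\Gamma_0$. Then
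\begin{align*}
G^*(R,\Gamma_0|W)
&\step{a}{=}G^*(R,\Gamma_0+1|W_0)
\step{b}{=}\GDK(R,\Gamma_0+1|W_0)
\step{a}{=}\GDK(R,\Gamma_0|W)\\
&\step{c}{\le}\liminf_{\Gamma\downarrow\Gamma_0}\GDK(R,\Gamma|W)
\step{b}{=}\liminf_{\Gamma\downarrow\Gamma_0}\GAR(R,\Gamma|W)
\step{d}{\le}\GAR(R,\Gamma_0|W).
\end{align*}
In the steps marked (a), both sides optimize over the same codes or the same distributions. The steps marked (b) use the case already proved. For (c), the objective in $\GDK$ is continuous on the compact set $\{q:D(q)<\infty\}$, and any limit point of minimizers as $\Gamma\downarrow\Gamma_0$ is feasible at $\Gamma_0$. Step (d) holds because $\GAR$ is nonincreasing in $\Gamma$.
\end{IEEEproof}

\section{Extension to General Alphabets}\label{sec:general}

This section is not needed for Theorem~\ref{th:main}. Let $\mathcal X$ and $\mathcal Y$ be measurable spaces, and let $W(y|x)$ be a jointly measurable transition density with respect to a $\sigma$-finite measure $\nu$ on $\mathcal Y$. Let $c:\mathcal X\to[0,\infty)$ be measurable, possibly unbounded, and put $\Gamma_0:=\inf_xc(x)$. Decoders are required to be measurable.

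We define $G$ and $\GAR$ as before, with integrals, suprema and infima in place of sums, maxima and minima. Here $p$ ranges over all probability measures on $\mathcal X$, $Q$ over probability densities with respect to $\nu$, and $\rho$ over $[0,1)$. The functions $J^{(\mu,\rho)}$ and $\Omega^{(\mu,\lambda)}$ may take the value $+\infty$.

\begin{Th}\label{th:general}
For every such channel, every $R\ge0$ and every $\Gamma>\Gamma_0$,
\[
G^*(R,\Gamma)=G(R,\Gamma)=\GAR(R,\Gamma).
\]
\end{Th}

\begin{IEEEproof}
For $\Gamma>\Gamma_0$, the proofs of Property~\ref{pr:basic} and Proposition~\ref{pro:direct} use neither finiteness of the alphabets nor the value $\rho=1$. Sums over $y^n$ become integrals, and Tonelli's theorem justifies each interchange. Hence $G^*\le\GAR$.

The remaining relations are those obtained in \cite{Oh} for real alphabets, and we prove them for completeness. Fix $\mu$ and $\rho$ with $J:=\sup_pJ^{(\mu,\rho)}(p)<\infty$, and put $v(y|x):=\{W(y|x)\e^{-\mu\rho c(x)}\}^{1/\bar\rho}$. For letters $x_1,\dots,x_M$ and weights $\alpha_m\ge0$, normalizing the weights gives
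\begin{equation}
\int\Bigl[\sum_m\alpha_mv(y|x_m)\Bigr]^{\bar\rho}\nu(\mathrm dy)\le\e^J\Bigl[\sum_m\alpha_m\Bigr]^{\bar\rho}. \label{one}
\end{equation}
Take a code allowed in the definition of $G^{(n)}(R,\Gamma)$, and let $\varphi_t(m)$ be the $t$th letter of $\varphi(m)$. Then
\[
M\Pc\,\e^{-n\mu\rho\Gamma}
\step{a}{\le}\int\Bigl[\sum_{m}\prod_{t=1}^nv(y_t|\varphi_t(m))\Bigr]^{\bar\rho}\nu^n(\mathrm dy^n)
\step{b}{\le}\e^{nJ}M^{\bar\rho}.
\]
For (a), use (\ref{Pc}) and the cost constraint, and bound the maximum by a sum. For (b), apply (\ref{one}) to $y_n,y_{n-1},\dots,y_1$ in turn; this is a compact form of the recursion in \cite{Oh}. Thus $-\frac1n\log\Pc\ge\rho(R-\mu\Gamma)-J$, and so $G^*\ge\GAR$.

Finally, H\"older's inequality in the integral form of (\ref{F}) gives $\Omega^{(\mu,\lambda)}(p,Q)\ge(1+\lambda)J^{(\mu,\rho)}(p)$ for every $Q$. When the right side is finite, equality holds for $Q$ proportional to $F$. Hence $G=\GAR$.
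\end{IEEEproof}

\begin{rem}
In \cite{Oh}, the input distributions of a GMC are taken to have densities. Restricting $p$ can only increase $G$ and $\GAR$, so the upper bound on $G^*$ that was left open there holds under that convention as well.
\end{rem}

\begin{rem}
For infinite alphabets the condition $\Gamma>\Gamma_0$ cannot be dropped. Take the noiseless channel on $\{0,1,2,\dots\}$ with $c(0)=0$ and $c(x)=1/x$ for $x\ge1$. At $\Gamma=0$ only one word is available, so $G^*(R,0)=R$. On the other hand, a uniform distribution $p$ on $N$ letters has $J^{(\mu,\rho)}(p)\ge\rho(\log N-\mu)$. Letting $N\to\infty$ shows that $\GAR(R,0)=0$.
\end{rem}

\appendix[Proof of Property~\ref{pr:basic}]

A code consisting of $M=\lceil\e^{nR}\rceil$ copies of one word of cost at most $n\Gamma$ has $\Pc=1/M$. Hence
\begin{equation}
0\le G^{(n)}(R,\Gamma)\le[R]^++\frac{\log2}{n}. \label{trivial}
\end{equation}
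If two codes are used one after the other and decoded separately, their lengths and costs add, while their sizes and their probabilities of correct decoding multiply. Therefore
\begin{equation}
(n+l)\,G^{(n+l)}\Bigl(\frac{nR+lR'}{n+l},\frac{n\Gamma+l\Gamma'}{n+l}\Bigr)
\le nG^{(n)}(R,\Gamma)+lG^{(l)}(R',\Gamma'). \label{share}
\end{equation}
With $(R',\Gamma')=(R,\Gamma)$, this says that $nG^{(n)}(R,\Gamma)$ is subadditive, and Fekete's lemma gives part a). Part b) then follows from (\ref{trivial}). With $l=n\to\infty$, (\ref{share}) shows that $G^*$ is midpoint convex. A locally bounded midpoint convex function on an open convex set is convex, which gives part c). \hfill\IEEEQED

\end{document}
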